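\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A conditional gradient method for finding approximate critical points of all weighted sums of many nonconvex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper concerns multiobjective composite optimization problems with $m\ge2$ possibly nonconvex objectives on a compact convex set of diameter $D$. The goal is a finite set that contains, for every weighted sum of the objectives, a point with conditional gradient gap at most $\eps$. We assume that, apart from a common convex term, the objectives have (sub)gradients bounded by $K$, and that the subproblem is solved together with its multipliers. Let $q=\lceil K^2D^2/\eps^2\rceil$. We first give a randomized method that finds such a set by solving $\binom{m+q}{q}^{O(1)}$ scalar problems to approximate criticality. For fixed $q$ this number is polynomial in $m$, and it depends neither on the dimension nor on the smoothness of the objectives. Under the H\"older condition with exponent $\nu$, each scalar problem takes $O(\eps^{-(1+\nu)/\nu})$ iterations. We then show that for $\eps\le KD/120$, convex quadratics in $m$ variables can already require $\binom{m+q}{q}^{\Omega(1)}$ points. Adaptivity is essential: if the scalar solver may return any strict local minimizer, a list of weights fixed in advance needs $2^{m-1}$ entries at a constant accuracy. For constrained problems with H\"older gradients, we also obtain a set of polynomial size in $m$, of larger degree, that serves all Tchebycheff reference points.
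\end{abstract}

\section{Introduction}

A problem with several conflicting objectives has a whole family of solutions, which correspond to different trade-offs among the objectives. A decision maker usually wants to see this family before choosing from it. The cost of computing it is therefore at least as important as the cost of computing one of its members, especially when there are many objectives.

We study the problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=G(x)+H(x),
\end{equation}
with components $f_i=g_i+h_i$, $i=1,\ldots,m$, and $m\ge2$. Each $g_i$ is proper, convex and lower semicontinuous. Each $h_i$ is continuously differentiable and need not be convex. The set $\Omega={\rm dom}(G)$ is convex and compact, with diameter $D>0$. We call \eqref{mop} a \emph{constrained problem} when every $g_i$ is the indicator function of $\Omega$.

Conditional gradient methods for \eqref{mop} were introduced by Assun\c{c}\~ao et al.\ \cite{AFP1,AFP2}. Building on Ito et al.\ \cite{ILH}, Chen, Tang and Yang \cite{CTY} extended them to the H\"older condition:
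\begin{enumerate}[label=(A\arabic*),leftmargin=2.7em]
\item\label{A1} There are $\nu\in(0,1]$ and $M_\nu>0$ with $\|\nabla h_i(x)-\nabla h_i(y)\|\le M_\nu\|x-y\|^\nu$ for all $i$ and all $x,y\in\Omega$.
\end{enumerate}
Their methods find one point with gap at most $\eps$ in $O(\eps^{-(1+\nu)/\nu})$ iterations. The cost of one point has been studied closely. Faster methods for one convex objective are given in \cite{OS,Zhao}, lower bounds for smooth multiobjective problems in \cite{Sam}, and the optimality of the exponent $(1+\nu)/\nu$ for unconstrained scalar problems in \cite{ZLS}. To produce a front, however, the experiments in \cite{CTY} restart the method from 100 random points, and the theory does not say which trade-offs are found.

The guarantees that we know for whole families are exponential in $m$. This applies to the approximate Pareto sets of Papadimitriou and Yannakakis \cite{PY}, to the grid of weights followed by Bergou et al.\ \cite{BDK} for strongly convex problems, and to the bound of Cust\'odio et al.\ \cite{CDGR} for direct multisearch. Lapucci et al.\ \cite{LMP} drive a whole list of points to stationarity, without a guarantee that every trade-off is represented. For nonconvex problems and global optimality, exponential growth cannot be avoided (Remark \ref{rem:global}).

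We show that it can be avoided for criticality, which is what descent methods compute. Every Pareto critical point is critical for some weighted sum of the objectives, and the weights express its trade-off. We call a set \emph{$\eps$-complete} if, for every weight vector, it contains a point with weighted gap at most $\eps$. Our structural assumption is the following.
\begin{enumerate}[label=(A\arabic*),start=2,leftmargin=2.7em]
\item\label{A2} For each $i$, $g_i=g_0+\phi_i$, where $g_0$ is convex and lower semicontinuous with domain $\Omega$, and $\phi_i:\R^n\to\R$ is convex. The number $K>0$ satisfies $\|\nabla h_i(x)+v\|\le K$ for all $i$, all $x,u\in\Omega$ and all $v\in\partial\phi_i(u)$.
\end{enumerate}
Given the decomposition, a finite $K$ exists by compactness. Both classes tested in \cite{CTY} are included: constrained problems, and robust problems in which $\phi_i$ is the support function of an uncertainty set. Throughout, we write
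\[
q=\left\lceil K^2D^2/\eps^2\right\rceil .
\]
The results are these.
\begin{itemize}
\item Under \ref{A2}, and given the multipliers of the subproblem, a randomized conditional gradient method finds an $\eps$-complete set from $\binom{m+q}{q}^{O(1)}\le(m+1)^{O(q)}$ scalar problems (Theorem \ref{thm:main}). This number does not involve $n$, $\nu$ or $M_\nu$. For weights within relative entropy $r$ of a nominal weight vector, $\exp(O(1+qr))$ scalar problems suffice, whatever $m$ is (Theorem \ref{thm:ball}).
\item For $\eps\le KD/120$, some convex quadratic problems with $n=m$ require $\binom{m+q}{q}^{\Omega(1)}$ points (Theorem \ref{thm:lower}). In this range, the logarithm of the worst-case size of a smallest $\eps$-complete set is thus of order $\ln\binom{m+q}{q}$, uniformly in $m$ and $\eps$, with or without convexity. By contrast, any list of fewer than $2^{m-1}$ prescribed weights can fail at a constant accuracy when the solver returns local minimizers (Proposition \ref{prop:fixed}).
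\item For constrained problems we also treat all Tchebycheff reference points. We obtain a set of polynomial size in $m$ under \ref{A1}, and of quasi-polynomial size without it (Theorem \ref{thm:ref}). We do not claim that these two bounds are optimal.
\end{itemize}

The main tool is a covering theorem. Maurey's lemma \cite{Pis}, refined by Carl \cite{Carl}, says that if a matrix $A$ has $m$ columns of norm at most one, then $m^{O(1/\delta^2)}$ weight vectors $\mu$ suffice for every weight vector $\lambda$ to satisfy $\|A(\lambda-\mu)\|\le\delta$ with one of them. Here $A$ is essentially the Jacobian at the point computed for $\mu$. Without convexity that point can jump as $\mu$ varies, and so can $A$. Theorem \ref{thm:cover} shows that Maurey's bound survives when $A$ is an \emph{arbitrary} function of $\mu$.

The proof draws on several known ideas. Multiplicative updates with a relative entropy potential were used to bound covering numbers by Zhang \cite{Zhang}, and to answer adaptive queries by Hardt and Rothblum \cite{HR} and Ullman \cite{Ull}. Covers for adaptive sequences are studied in \cite{RST}. Random exponential tilts whose entropy cost is controlled by a Gaussian width come from Eldan's stochastic localization \cite{Eld}. We have not found Theorem \ref{thm:cover}, or its consequences for nonconvex problems, in the literature.

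Section \ref{sec:pre} fixes notation and introduces the gap functions. Section \ref{sec:weights} describes the generation of weights, and Section \ref{sec:method} combines it with conditional gradient steps. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:ref} treats reference points, and Section \ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Some notations and basic results}

The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th unit vector, $\one$ is the vector of ones, and $\preceq$ is the componentwise order. The set of \emph{weights} is $\Delta_m=\{\lambda\in\R^m_+:\sum_i\lambda_i=1\}$, and $f_\lambda=\sum_i\lambda_if_i$. For a weight $\mu$ with positive entries and $r>0$, let
\[
\KL(\lambda\|\mu)=\sum_i\lambda_i\ln\frac{\lambda_i}{\mu_i}\ge0,\qquad
\mathcal B(\mu,r)=\{\lambda\in\Delta_m:\KL(\lambda\|\mu)\le r\}.
\]
Note that $\mathcal B(\one/m,\ln m)=\Delta_m$. We use four standard facts. The first follows from Jensen's inequality, the second is Hoeffding's lemma \cite{Hoe}, and the last two are Gaussian symmetrization and the Sudakov--Fernique inequality \cite[Chapters 6--8]{Ver}.

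\begin{lemma}\label{lem:std}
Let the processes below be continuous on a compact index set.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P$ and $Q$ are distributions on a finite set and $P$ is positive, then $\E_QX\le\KL(Q\|P)+\ln\E_Pe^X$ for every function $X$.
\item If $|X|\le b$, then $\ln\E e^X\le\E X+b^2/2$.
\item If $\psi_1,\ldots,\psi_R$ are independent copies of a bounded process and $\gamma_1,\ldots,\gamma_R$ are standard normal variables, independent of each other and of the $\psi_j$, then
\[
\E\sup_\lambda\sum_j\big(\E\psi_j(\lambda)-\psi_j(\lambda)\big)\le\sqrt{2\pi}\ \E\sup_\lambda\sum_j\gamma_j\psi_j(\lambda).
\]
\item If two centered Gaussian processes satisfy $\E(X_\lambda-X_{\lambda'})^2\le\E(Y_\lambda-Y_{\lambda'})^2$ for all $\lambda,\lambda'$, then $\E\sup_\lambda X_\lambda\le\E\sup_\lambda Y_\lambda$.
\end{enumerate}
\end{lemma}

\subsection{The gap functions}

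For $x\in\Omega$, the stopping criterion in \cite{AFP2,CTY} uses
\[
\theta(x)=\min_{u\in\Omega}\max_i\{g_i(u)-g_i(x)+\langle\nabla h_i(x),u-x\rangle\}\le0,
\]
which vanishes exactly at the Pareto critical points. The gap of the weighted sum $f_\lambda$ is
\begin{equation}\label{gap}
\Theta_\lambda(x)=\max_{u\in\Omega}\sum_i\lambda_i\big(g_i(x)-g_i(u)+\langle\nabla h_i(x),x-u\rangle\big)\ge0 .
\end{equation}

\begin{definition}
A finite set $S\subseteq\Omega$ is \emph{$\eps$-complete for} $\Lambda\subseteq\Delta_m$ if for every $\lambda\in\Lambda$ there is $x\in S$ with $\Theta_\lambda(x)\le\eps$. It is \emph{$\eps$-complete} if this holds for $\Lambda=\Delta_m$.
\end{definition}

The next lemma relates this notion to Pareto criticality and, in the convex case, to the Pareto front.

\begin{lemma}\label{lem:meaning}
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\theta(x)|=\min_{\lambda\in\Delta_m}\Theta_\lambda(x)$ for all $x\in\Omega$.
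\item If $H$ is convex and $S$ is $\eps$-complete, then for every $y\in\Omega$ there is $x\in{\rm conv}(S)$ with $F(x)\preceq F(y)+\eps\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write the maximum over $i$ as a maximum over $\Delta_m$ and apply the minimax theorem. For (ii), convexity gives $f_\lambda(x)-f_\lambda(y)\le\Theta_\lambda(x)$. Hence $\max_\lambda\min_{x\in S}\langle\lambda,F(x)-F(y)\rangle\le\eps$. By the minimax theorem, some convex combination of the vectors $F(x)$, $x\in S$, is $\preceq F(y)+\eps\one$. The convexity of $F$ finishes the proof.
\end{proof}

Suppose that \ref{A2} holds. Fix $\mu\in\Delta_m$ and $x\in\Omega$, and let $s$ attain the maximum defining $\Theta_\mu(x)$. Since the $\phi_i$ are finite, the sum rule for subdifferentials gives \emph{multipliers} $v_i\in\partial\phi_i(s)$ such that
\begin{equation}\label{kkt}
-\sum_i\mu_iw_i\in\partial g_0(s),\qquad\text{where } w_i=\nabla h_i(x)+v_i .
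\end{equation}
We assume that the subproblem solver returns them along with $s$, by a fixed deterministic rule. For constrained problems $v_i=0$. For the robust problems of \cite{CTY} they are read from the dual solution of a linear program. Put
\begin{equation}\label{cert}
c_i=\phi_i(x)-\phi_i(s)+\langle\nabla h_i(x),x-s\rangle,\qquad
a_i=\frac1{\sqrt2}\left(\frac{c_i}{KD},\frac{w_i}{K}\right)\in\R^{n+1}.
\end{equation}
We call the matrix $A$ with columns $a_1,\ldots,a_m$ the \emph{certificate} of $(\mu,x)$.

\begin{lemma}\label{lem:cert}
Under \ref{A2}, the columns of $A$ have norm at most one, and
\[
\Theta_\lambda(x)\le\Theta_\mu(x)+2KD\,\|A(\lambda-\mu)\|\qquad\text{for all }\lambda\in\Delta_m .
\]
\end{lemma}

\begin{proof}
We have $\|w_i\|\le K$. The subgradient inequalities for $\phi_i$ at $s$ and at $x$ give $|c_i|\le KD$. So $\|a_i\|\le1$. Let $u\in\Omega$. From $v_i\in\partial\phi_i(s)$ and \eqref{kkt},
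\begin{align*}
\phi_i(x)-\phi_i(u)+\langle\nabla h_i(x),x-u\rangle&\le c_i+\langle w_i,s-u\rangle,\\
g_0(x)-g_0(u)&\le g_0(x)-g_0(s)-\sum_i\mu_i\langle w_i,s-u\rangle .
\end{align*}
Also $\Theta_\mu(x)=g_0(x)-g_0(s)+\sum_i\mu_ic_i$. Thus the sum in \eqref{gap} is at most
\[
\Theta_\mu(x)+\sum_i(\lambda_i-\mu_i)\big(c_i+\langle w_i,s-u\rangle\big)
=\Theta_\mu(x)+\sqrt2KD\left\langle A(\lambda-\mu),\Big(1,\frac{s-u}{D}\Big)\right\rangle .
\]
The last vector has norm at most $\sqrt2$.
\end{proof}

\section{A randomized method for generating weights}\label{sec:weights}

In this section, $A(\cdot)$ is any map that assigns to each positive weight $\mu$ a $d\times m$ matrix whose columns $a_1(\mu),\ldots,a_m(\mu)$ have norm at most one. No continuity is assumed. We look for a small set $W$ of weights such that
\begin{equation}\label{cover}
\text{for every }\lambda\in\mathcal B(\bar\mu,r)\text{ there is }\mu\in W\text{ with }\|A(\mu)(\lambda-\mu)\|\le\delta .
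\end{equation}
The method runs independent random walks on the simplex. Each step perturbs the logarithms of the weights by a random signed sum of the rows of the current matrix.

\begin{algorithm}[H]
\caption{}\label{alg:walk}
\begin{algorithmic}[1]
\Require A map $A(\cdot)$, a positive weight $\bar\mu$, and $r,\delta>0$.
\State Set $\eta=\delta/3$, $T=\lceil2r/\eta^2\rceil+1$, $R=\lceil26\,T^2e^{2T}\rceil$ and $W=\emptyset$.
\For{$j=1,\ldots,R$}
\State Set $\mu^0=\bar\mu$.
\For{$t=0,\ldots,T-1$}
\State Evaluate $A(\mu^t)$ and add $\mu^t$ to $W$.
\State Draw $\xi$ uniformly from $\{-1,1\}^d$, independently of the past, and set
\begin{equation}\label{update}
\mu^{t+1}_i=\frac{\mu^t_i\exp(\eta\langle\xi,a_i(\mu^t)\rangle)}{\sum_l\mu^t_l\exp(\eta\langle\xi,a_l(\mu^t)\rangle)},\qquad i=1,\ldots,m .
\end{equation}
\EndFor
\EndFor
\State \Return $W$.
\end{algorithmic}
\end{algorithm}

The algorithm has finitely many possible outcomes, so no measurability of $A(\cdot)$ is needed. Fix a target $\lambda\in\Delta_m$, which the walk does not know. Say that $\mu$ \emph{hits} $\lambda$ if $\|A(\mu)(\lambda-\mu)\|\le2\eta$, and define
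\[
V(\mu)=\exp\left(-\frac{2}{\eta^2}\KL(\lambda\|\mu)\right)\in(0,1].
\]
The following lemma shows that $V$ grows in expectation as long as the target is not hit.

\begin{lemma}\label{lem:step}
If $\mu^t$ does not hit $\lambda$, then $\E[V(\mu^{t+1})\mid\mu^0,\ldots,\mu^t]\ge e\,V(\mu^t)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu^t$, $A=A(\mu)$ and $a_i=a_i(\mu)$. By \eqref{update}, $V(\mu^{t+1})=V(\mu)\exp(2X/\eta^2)$, where
\[
X=\eta\langle\xi,A\lambda\rangle-\ln\sum_i\mu_ie^{\eta\langle\xi,a_i\rangle}.
\]
Let $z=A(\lambda-\mu)/\|A(\lambda-\mu)\|$. Let $P$ be the uniform distribution of $\xi$, and let $Q$ be the distribution under which the signs $\xi_l$ are independent with means $z_l$. Since $\ln(1+y)\le y$,
\begin{equation}\label{cost}
\KL(Q\|P)=\sum_{l=1}^d\left(\frac{1+z_l}2\ln(1+z_l)+\frac{1-z_l}2\ln(1-z_l)\right)\le\sum_{l=1}^dz_l^2=1 .
\end{equation}
Lemma \ref{lem:std}(ii), applied to each coordinate, gives $\E_Qe^{\eta\langle\xi,a_i\rangle}\le\exp(\eta\langle z,a_i\rangle+\eta^2/2)$. We use this with Jensen's inequality, and then apply Lemma \ref{lem:std}(ii) to a random index with distribution $\mu$. The result is
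\[
\E_Q\ln\sum_i\mu_ie^{\eta\langle\xi,a_i\rangle}\le\frac{\eta^2}2+\ln\sum_i\mu_ie^{\eta\langle z,a_i\rangle}\le\eta^2+\eta\langle z,A\mu\rangle .
\]
Hence $\E_QX\ge\eta\|A(\lambda-\mu)\|-\eta^2\ge\eta^2$. By Lemma \ref{lem:std}(i) and \eqref{cost},
\[
\ln\E_P\exp(2X/\eta^2)\ge\frac2{\eta^2}\E_QX-\KL(Q\|P)\ge1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hit}
If $\lambda\in\mathcal B(\bar\mu,r)$, then with probability at least $e^{-T}$ one of the weights $\mu^0,\ldots,\mu^{T-1}$ of a single walk hits $\lambda$.
\end{lemma}

\begin{proof}
Let $E_t$ be the event that none of $\mu^0,\ldots,\mu^{t-1}$ hits $\lambda$, and let $y_t=\E[V(\mu^t)1_{E_t}]$. The event $E_{t+1}$ is determined by $\mu^0,\ldots,\mu^t$. Lemma \ref{lem:step} and $V\le1$ give
\[
y_{t+1}\ge e\,\E[V(\mu^t)1_{E_{t+1}}]\ge e\big(y_t-\Prob(E_t\setminus E_{t+1})\big).
\]
So $e^{-t}y_t-e^{-t-1}y_{t+1}\le\Prob(E_t\setminus E_{t+1})$. We sum over $t<T$ and use $y_0\ge e^{-2r/\eta^2}\ge e^{1-T}$ and $y_T\le1$. This yields
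\[
1-\Prob(E_T)\ge y_0-e^{-T}y_T\ge(e-1)e^{-T}\ge e^{-T}. \qedhere
\]
\end{proof}

It remains to pass from one target to all targets at once.

\begin{theorem}\label{thm:cover}
Algorithm {\rm\ref{alg:walk}} evaluates $A(\cdot)$ at most $\exp(54r/\delta^2+10)$ times, and its output satisfies \eqref{cover} with probability at least $1/2$.
\end{theorem}

\begin{proof}
Since $T^3\le1.35e^T$ and $T\le18r/\delta^2+2$, the number of evaluations is
\[
RT\le27\,T^3e^{2T}\le e^{3T+4}\le\exp(54r/\delta^2+10).
\]

Let $\mu^{jt}$ and $A^{jt}$, $0\le t<T$, be the weights and matrices of walk $j$. For $\lambda\in\mathcal B=\mathcal B(\bar\mu,r)$, put
\[
\rho_j(\lambda)=\min_{t<T}\|A^{jt}(\lambda-\mu^{jt})\|,\qquad
\psi_j(\lambda)=\min\big\{1,\max\{0,\,3-\rho_j(\lambda)/\eta\}\big\}.
\]
The processes $\psi_j$ are independent and identically distributed. Lemma \ref{lem:hit} gives $\E\psi_j(\lambda)\ge e^{-T}$. Define
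\[
Z=\sup_{\lambda\in\mathcal B}\sum_{j=1}^R\big(\E\psi_j(\lambda)-\psi_j(\lambda)\big).
\]
Then $Z\ge0$, because $\psi_j(\bar\mu)=1$ always. If \eqref{cover} fails at $\lambda$, then every $\psi_j(\lambda)$ is zero, and so $Z\ge Re^{-T}$.

We now bound $\E Z$. Condition on the walks, and note that
\begin{equation}\label{lip}
\sum_j|\psi_j(\lambda)-\psi_j(\lambda')|^2\le\eta^{-2}\sum_{j,t}\|A^{jt}(\lambda-\lambda')\|^2 .
\end{equation}
Let $\zeta^{jt}$ be independent standard normal vectors in $\R^d$, and let $Y=\sum_{j,t}(A^{jt})^\top\zeta^{jt}\in\R^m$. Each $Y_i$ is a centered normal variable with variance at most $RT$. For $\beta=\sqrt{2r/(RT)}$, Lemma \ref{lem:std}(i) and Jensen's inequality give
\[
\E\sup_{\lambda\in\mathcal B}\langle\lambda,Y\rangle\le\frac1\beta\left(r+\E\ln\sum_i\bar\mu_ie^{\beta Y_i}\right)\le\frac r\beta+\frac{\beta RT}2=\sqrt{2rRT}.
\]
The right side of \eqref{lip} is the variance of $\eta^{-1}\langle\lambda-\lambda',Y\rangle$. Therefore Lemma \ref{lem:std}(iv), together with $2r/\eta^2\le T$, gives
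\[
\E\sup_{\lambda\in\mathcal B}\sum_j\gamma_j\psi_j(\lambda)\le\eta^{-1}\sqrt{2rRT}\le T\sqrt R .
\]
This holds for every outcome of the walks, so $\E Z\le T\sqrt{2\pi R}$ by Lemma \ref{lem:std}(iii). By Markov's inequality, \eqref{cover} fails with probability at most $Te^T\sqrt{2\pi/R}\le\sqrt{2\pi/26}<1/2$.
\end{proof}

\section{A generalized conditional gradient method for complete sets}\label{sec:method}

We now take $A(\mu)$ to be the certificate of an approximate critical point of $f_\mu$. Any deterministic scalar solver can supply this point, including the parameter-free methods of \cite{ILH,CTY}. For completeness we use a simple backtracking variant, always started from the same $x^0\in\Omega$.

\begin{algorithm}[H]
\caption{}\label{alg:cg}
\begin{algorithmic}[1]
\Require A weight $\mu$ and $\eps>0$.
\State Set $x=x^0$ and $t=1$.
\Loop
\State Compute $\Theta_\mu(x)$ and a maximizer $s$ in \eqref{gap}.
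\If{$\Theta_\mu(x)\le\eps/2$}
\State \Return $x(\mu)=x$ and its certificate $A(\mu)$ from \eqref{cert}.
\ElsIf{$f_\mu(x+t(s-x))\le f_\mu(x)-t\eps/4$}
\State $x\leftarrow x+t(s-x)$.
\Else
\State $t\leftarrow t/2$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Define $\Gamma=\max_i\{f_i(x^0)-\min_\Omega f_i\}$ and, under \ref{A1},
\begin{equation}\label{tau}
\tau=\min\left\{1,\left(\frac{\eps}{4M_\nu D^{1+\nu}}\right)^{1/\nu}\right\},\qquad
I_\eps=2+\log_2\frac1\tau+\frac{8\Gamma}{\eps\tau}.
\end{equation}

\begin{lemma}\label{lem:cg}
Algorithm {\rm\ref{alg:cg}} terminates. Under \ref{A1}, it performs at most $I_\eps$ iterations.
\end{lemma}

\begin{proof}
Under \ref{A1}, the convexity of the $g_i$ and the mean value theorem give
\[
f_\mu(x+t(s-x))\le f_\mu(x)-t\Theta_\mu(x)+M_\nu t^{1+\nu}D^{1+\nu}.
\]
If $\Theta_\mu(x)>\eps/2$, every step size $t\le\tau$ is therefore accepted. So $t\ge\tau/2$ throughout. There are at most $\log_2(2/\tau)$ rejected steps, at most $8\Gamma/(\eps\tau)$ accepted steps, and one final iteration. Without \ref{A1}, the gradients are still uniformly continuous on $\Omega$. The last term above can then be replaced by a uniform $o(t)$, and the argument applies with some $\tau>0$.
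\end{proof}

\begin{theorem}\label{thm:ball}
Suppose that \ref{A2} holds. Let $\bar\mu$ be a positive weight and $r,\eps>0$. Run Algorithm {\rm\ref{alg:walk}} with $\delta=\eps/(4KD)$ and with $A(\cdot)$ computed by Algorithm {\rm\ref{alg:cg}}. Then Algorithm {\rm\ref{alg:cg}} is called at most $\exp(864\,qr+10)$ times. With probability at least $1/2$, the set $\{x(\mu):\mu\in W\}$ is $\eps$-complete for $\mathcal B(\bar\mu,r)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:cover}, noting that $\delta^{-2}\le16q$. If $\|A(\mu)(\lambda-\mu)\|\le\delta$, then Lemma \ref{lem:cert} gives $\Theta_\lambda(x(\mu))\le\eps/2+2KD\delta=\eps$.
\end{proof}

\begin{remark}
Let $L\ge2$. The weights with $\lambda_i\le L/m$ for all $i$ lie in $\mathcal B(\one/m,\ln L)$. They are all served by $L^{O(q)}$ points, independently of both $m$ and $n$.
\end{remark}

The choice $r=\ln m$ already gives an $\eps$-complete set of $m^{O(q)}$ points. To obtain the right order for all $m$ and $q$, we start the walks from the coarse grid
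\[
\mathcal G=\left\{\frac{p+\one}{q+m}:\ p\in\mathbb Z^m_+,\ \sum_ip_i=q\right\},\qquad |\mathcal G|\le B:=\binom{m+q}{q}.
\]

\begin{algorithm}[H]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Require $\eps>0$, $\alpha\in(0,1)$ and the constants $K$, $D$.
\State Set $\delta=\eps/(4KD)$, $r=\ln(1+m/q)$ and $\ell=\lceil\log_2(B/\alpha)\rceil$.
\For{each $\bar\mu\in\mathcal G$}
\State Run Algorithm \ref{alg:walk} independently $\ell$ times, computing $A(\cdot)$ by Algorithm \ref{alg:cg}.
\EndFor
\State \Return the set $S$ of all computed points $x(\mu)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that \ref{A2} holds, and let $S$ be generated by Algorithm {\rm\ref{alg:main}}. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item every $x\in S$ satisfies $|\theta(x)|\le\eps/2$, and $S$ is $\eps$-complete with probability at least $1-\alpha$;
\item for a universal constant $C$, both $|S|$ and the number of calls of Algorithm {\rm\ref{alg:cg}} are at most
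\[
N=\binom{m+q}{q}^{C}\log_2\frac2\alpha;
\]
\item if \ref{A1} also holds, the total number of conditional gradient iterations is at most $NI_\eps$, with $I_\eps$ as in \eqref{tau}.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion of (i) follows from Lemma \ref{lem:meaning}(i). Given $\lambda\in\Delta_m$, choose integers $p_i\ge\lfloor q\lambda_i\rfloor$ with sum $q$. The corresponding $\bar\mu\in\mathcal G$ satisfies $\lambda_i\le(1+m/q)\bar\mu_i$ for all $i$, so $\KL(\lambda\|\bar\mu)\le r$. Hence the sets $\mathcal B(\bar\mu,r)$, $\bar\mu\in\mathcal G$, cover $\Delta_m$. By Theorem \ref{thm:ball}, $S$ fails to be $\eps$-complete for a given one of them with probability at most $2^{-\ell}\le\alpha/B$. A union bound proves (i).

For (ii), we have $e^{qr}=(1+m/q)^q\le B$. The number of calls is thus at most $e^{10}B^{865}\ell$. Since $B\ge2$, we have $e^{10}\le B^{15}$ and $\ell\le B\log_2(2/\alpha)$. So $C=881$ is admissible. Item (iii) follows from Lemma \ref{lem:cg}.
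\end{proof}

\begin{remark}
Algorithm \ref{alg:main} does not use $\nu$ or $M_\nu$, and each update \eqref{update} costs $O(mn)$ operations. If the certificates are stored, a weight $\lambda$ announced later needs no further evaluation of the objectives. One selects the stored $\mu$ that minimizes $\|A(\mu)(\lambda-\mu)\|$, and Lemma \ref{lem:cert} certifies the gap of $x(\mu)$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We first show that Theorem \ref{thm:main}(ii) is optimal up to the value of $C$. The proof reduces to the covering numbers of the simplex, which are classical \cite{Sch}. We include the short estimate that is needed.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $m\ge2$, $K,D>0$ and $0<\eps\le KD/120$, there is a constrained problem with $n=m$ and convex quadratic objectives, satisfying \ref{A2} with these $K$ and $D$, for which every $\eps$-complete set has at least $\binom{m+q}{q}^c$ points.
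\end{theorem}

\begin{proof}
By scaling, assume $K=3$, $D=4$ and $\eps\le1/10$. Let $\Omega=\{x\in\R^m:\|x\|\le2\}$ and $h_i(x)=\frac12\|x-e_i\|^2$. For $x\ne\lambda$, the choice $u=\lambda-(x-\lambda)/\|x-\lambda\|$ in \eqref{gap} shows that $\Theta_\lambda(x)\ge\|x-\lambda\|$. An $\eps$-complete set with $N$ points thus gives a cover of $\Delta_m$ by $N$ balls of radius $\eps$.

Put $k=\lfloor1/(100\eps^2)\rfloor\ge1$. A $d$-dimensional face of $\Delta_m$ has volume at least $1/d!\ge d^{-d}$. A $d$-dimensional ball of radius $\eps$ has volume at most $(2\pi e\eps^2/d)^{d/2}$. Since $100\ge4\pi e^2$,
\begin{equation}\label{vol}
N^2\ge(2\pi e\,d\,\eps^2)^{-d}\ge(2ek/d)^d,\qquad1\le d\le m-1 .
\end{equation}
We claim that $\binom{m-1+k}{k}\le N^6$.

\emph{Case 1.} Let $m-1\le k$. Then \eqref{vol} with $d=m-1$ gives $\binom{d+k}{d}\le(2ek/d)^d\le N^2$.

\emph{Case 2.} Let $m-1>k$. Then \eqref{vol} with $d=k$ gives $N^2\ge(2e)^k$. Consider also the uniform weights on the $k$-element subsets $J$ of $\{1,\ldots,m\}$. If those of $J$ and $J'$ lie in one ball, then $|J\triangle J'|\le4\eps^2k^2\le k/25$, and so $|J\cap J'|\ge k/2$. For fixed $J$, the fraction of such $J'$ is at most $2^k(k/m)^{k/2}$, by a union bound over the subsets of $J$ of size $\lceil k/2\rceil$. Hence $N^2\ge(m/(4k))^k$, and
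\[
\binom{m-1+k}{k}\le\left(\frac{2em}k\right)^k\le(2e)^{2k}\left(\frac m{4k}\right)^k\le N^6 .
\]

This proves the claim. Finally, $k\le q\le28800k$, and Bernoulli's inequality gives
\[
\binom{m+q}{q}=\prod_{i=1}^m\left(1+\frac qi\right)\le\binom{m+k}{k}^{q/k}\le\binom{m-1+k}{k}^{2q/k}\le N^{12q/k}. \qedhere
\]
\end{proof}

It is common to fix the weights before solving any scalar problem, for example on a lattice. The next result shows that this cannot replace Algorithm \ref{alg:walk}.

\begin{proposition}\label{prop:fixed}
Let $\mu^1,\ldots,\mu^N\in\Delta_m$ with $N<2^{m-1}$. There is a constrained problem with $n=N+1$, $D\le\sqrt6$, $K\le7$ and $8$-Lipschitz gradients, and there are strict local minimizers $x^j$ of $f_{\mu^j}$, such that $\{x^1,\ldots,x^N\}$ is not $\frac18$-complete.
\end{proposition}

\begin{proof}
The weights within $\ell_1$-distance $1/4$ of $\mu^j$ lie in $\mu^j+\frac18(\Delta_m-\Delta_m)$. By the Rogers--Shephard inequality \cite{RS}, the $(m-1)$-dimensional volume of $\Delta_m-\Delta_m$ is at most $4^{m-1}$ times that of $\Delta_m$. So these weights fill a fraction at most $2^{1-m}$ of the simplex. Hence some $\lambda\in\Delta_m$ has $\|\lambda-\mu^j\|_1>1/4$ for all $j$.

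Let $J_j=\{i:\lambda_i>\mu^j_i\}$ and $z^j_i=1_{J_j}(i)-\sum_{l\in J_j}\mu^j_l$. Then $|z^j_i|\le1$, $\langle\mu^j,z^j\rangle=0$ and $\langle\lambda,z^j\rangle>1/8$. On $\Omega=\Delta_N\times[-1,1]$, define
\[
h_i(p,y)=\frac{y^2}2+\sum_{j=1}^Np_j^2\,(z^j_iy-2).
\]
Direct differentiation gives $\|\nabla h_i\|\le7$ and $\|\nabla^2h_i\|\le8$ on $\Omega$. Let $x^j=(e_j,0)$. With $t=1-p_j$,
\[
f_{\mu^j}(p,y)\ge\frac{y^2}2-2(1-t)^2-3t^2=f_{\mu^j}(x^j)+\frac{y^2}2+4t-5t^2 .
\]
So $x^j$ is a strict local minimizer of $f_{\mu^j}$. The choice $u=(e_j,-1)$ in \eqref{gap} gives $\Theta_\lambda(x^j)\ge\langle\lambda,z^j\rangle>1/8$.
\end{proof}

\begin{remark}\label{rem:global}
Criticality cannot be replaced by global optimality in Theorem \ref{thm:main}. Let $m$ be even, index the variables by the subsets $J\subset\{1,\ldots,m\}$ of size $m/2$, and let $h_i(x)=-\sum_{J\ni i}x_J^2$ on the unit ball. If $\lambda$ is uniform on such a subset, then $\min f_\lambda=-1$. At any feasible $x$, the numbers $-h_i(x)$ lie in $[0,1]$ and have mean at most $1/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, $f_\lambda(x)\le-3/4$ holds for at most a fraction $e^{-m/16}$ of these weights. So $e^{m/16}$ points are needed to minimize all weighted sums within $1/4$.
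\end{remark}

\section{Reference points}\label{sec:ref}

Minimizing weighted sums can miss nonconvex parts of a Pareto front. Tchebycheff scalarizations do not have this defect, since every weakly Pareto optimal point minimizes one of them. In this section \eqref{mop} is a constrained problem and $\|\nabla h_i\|\le K$ on $\Omega$. For a reference point $b\in\R^m$, define
\[
\Phi_b(x)=\max_i\{h_i(x)-b_i\},\qquad
\Xi_b(x)=\Phi_b(x)-\min_{u\in\Omega}\max_i\{h_i(x)-b_i+\langle\nabla h_i(x),u-x\rangle\}.
\]
Then $|\theta(x)|\le\Xi_b(x)$, with equality for $b=H(x)$. Since a maximum is at least an average,
\begin{equation}\label{weak}
\Xi_b(x)\le\Phi_b(x)-\langle\lambda,H(x)-b\rangle+\Theta_\lambda(x)\qquad\text{for all }\lambda\in\Delta_m .
\end{equation}

\begin{theorem}\label{thm:ref}
For a constrained problem and $\eps>0$, consider sets $S\subseteq\Omega$ such that for every $b\in\R^m$ some $x\in S$ satisfies $\Xi_b(x)\le\eps$.
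\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \ref{A1}, there is such a set with $|S|\le2(2m+1)^{64q^{3/2}/\tau}$, where $\tau$ is given by \eqref{tau}.
\item With or without \ref{A1}, there is such a set with $|S|\le m^{C'q^2\ln m}$, where $C'$ is a universal constant.
\end{enumerate}
\end{theorem}

\begin{proof}
In both items, $S$ is the set of nodes of a tree with root $x^0$.

We begin with (i), which uses the perceptron covering argument of \cite{Zhang}. For a node $x$, let $Y(x)$ consist of all points obtained by adding to $x$ at most $16q$ vectors of the form $\pm\frac{\eps}{4K^2}\nabla h_i(x)$. Then $|Y(x)|\le(2m+1)^{16q}$. The children of $x$ are the conditional gradient steps
\[
x+\tau(s(y)-x),\qquad s(y)\in\mathop{\arg\min}_{s\in\Omega}\max_i\langle\nabla h_i(x),s-y\rangle,\quad y\in Y(x).
\]
Let $u\in\Omega$ and start from $y=x$. While some $i$ and some sign satisfy $\pm\langle\nabla h_i(x),u-y\rangle>\eps/4$, add $\pm\frac\eps{4K^2}\nabla h_i(x)$ to $y$. Each addition lowers $\|u-y\|^2$ by at least $\eps^2/(16K^2)$, so there are at most $16q$ of them. The final $y\in Y(x)$ has $|\langle\nabla h_i(x),u-y\rangle|\le\eps/4$ for all $i$. By the optimality of $s(y)$, it follows that $\langle\nabla h_i(x),s(y)-u\rangle\le\eps/2$ for all $i$.

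Suppose that $\Xi_b(x)>\eps$, and let $u$ attain the minimum in its definition. By \ref{A1} and \eqref{tau}, the corresponding child $x^+$ satisfies, for all $i$,
\begin{align*}
h_i(x^+)-b_i&\le(1-\tau)\Phi_b(x)+\tau\big(h_i(x)-b_i+\langle\nabla h_i(x),u-x\rangle\big)+\frac{3\tau\eps}4\\
&<\Phi_b(x)-\frac{\tau\eps}4 .
\end{align*}
The function $\Phi_b$ varies by at most $KD\le\eps\sqrt q$ on $\Omega$. A node with $\Xi_b\le\eps$ therefore occurs at depth at most $4\sqrt q/\tau$. Truncating the tree at this depth proves (i).

We turn to (ii). Put $\sigma=\eps/(2\ln m)$, $\beta=\eps/(KD)$ and $\Psi_b(x)=\sum_ie^{(h_i(x)-b_i)/\sigma}$. For a node $z$, let $\chi_i(x)=e^{(h_i(x)-h_i(z))/\sigma}$ and $\chi_\mu=\sum_i\mu_i\chi_i$. For each weight $\mu$, choose
\[
x_\mu\in\arg\min\left\{\chi_\mu(x)+\frac{\eps}{12\sigma D}\|x-z\|:\ x\in\Omega,\ \|x-z\|\le\frac\sigma K\right\}.
\]
On this set $e^{-1}\le\chi_i\le e$. So the vectors $a_i(\mu)=\frac14\chi_i(x_\mu)\,(1,\nabla h_i(x_\mu)/K)$ have norm at most one. Apply Theorem \ref{thm:cover} with $\bar\mu=\one/m$, $r=\ln m$ and $\delta=\beta/96$. It gives a set $W$ of $m^{O(q)}$ weights satisfying \eqref{cover}. The children of $z$ are the points $x_\mu$, $\mu\in W$.

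Given $b$, let $\lambda_i=e^{(h_i(z)-b_i)/\sigma}/\Psi_b(z)$, so that $\Psi_b=\Psi_b(z)\chi_\lambda$. Take $\mu\in W$ as in \eqref{cover} and write $x=x_\mu$. For all $u\in\Omega$,
\begin{equation}\label{transfer}
|\chi_\lambda(x)-\chi_\mu(x)|\le\frac\beta{24},\qquad
\sum_i(\lambda_i-\mu_i)\chi_i(x)\langle\nabla h_i(x),x-u\rangle\le\frac\eps{24}.
\end{equation}

\emph{Case 1.} Let $\|x-z\|=\sigma/K$. Comparison with $z$ gives $\chi_\mu(x)\le1-\beta/12$. By \eqref{transfer}, $\ln\Psi_b(x)\le\ln\Psi_b(z)-\beta/24$.

\emph{Case 2.} Let $\|x-z\|<\sigma/K$. Small steps from $x$ toward any $u\in\Omega$ are feasible, so optimality gives $\sum_i\mu_i\chi_i(x)\langle\nabla h_i(x),x-u\rangle\le\eps/12$. Define the weight
\[
\lambda'_i=\frac{\lambda_i\chi_i(x)}{\chi_\lambda(x)}=\frac{e^{(h_i(x)-b_i)/\sigma}}{\Psi_b(x)}.
\]
By \eqref{transfer} and $\chi_\lambda(x)\ge e^{-1}$, we have $\Theta_{\lambda'}(x)\le e\eps/8<\eps/2$. Since $\Phi_b\le\sigma\ln\Psi_b$,
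\[
\Phi_b(x)-\langle\lambda',H(x)-b\rangle\le-\sigma\sum_i\lambda'_i\ln\lambda'_i\le\sigma\ln m=\frac\eps2 .
\]
Thus $\Xi_b(x)\le\eps$ by \eqref{weak}.

The function $\ln\Psi_b$ varies by at most $KD/\sigma$ on $\Omega$. So Case 1 occurs at most $24KD/(\sigma\beta)\le48q\ln m$ times in succession. Truncating the tree at depth $1+48q\ln m$ proves (ii).
\end{proof}

\section{Conclusions}\label{sec:con}

For composite problems satisfying \ref{A2} and for $\eps\le KD/120$, the number of points needed to contain an $\eps$-critical point of every weighted sum is $\binom{m+q}{q}^{\Theta(1)}$ in the worst case over all dimensions. Nonconvexity changes at most the universal constant in the exponent. A randomized conditional gradient method attains this bound by letting the certificates of the subproblems steer the weights. The H\"older parameters affect only the cost of each scalar problem.

The guarantee provides one approximate critical point for each weight. It does not provide all such points, and in the nonconvex case these points need not be Pareto optimal. The constants were not optimized and are too large for direct use, and we report no numerical experiments. We leave open whether a deterministic method can achieve the same degree in polynomial time, and what the optimal degree is for reference points.

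\end{document}
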